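\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Sharp thresholds for matrix rearrangement]{Sharp Thresholds for Matrix Rearrangement Inequalities near the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that two real symmetric matrices $A,B$ lie within distance $\ep \leq 1/2$ of the identity. Does $A^nB^n$ have the largest spectral norm among all products of $n$ copies of $A$ and $n$ copies of $B$? Alaifari, Cheng, Pierce and Steinerberger proved this for sufficiently small perturbations of the identity in fixed directions with invertible commutator. We determine, up to absolute constants, how far their result extends. For every such $\ep$ we construct one pair of $3\times 3$ matrices with $\|A^nB^n\|\leq 1$ for all $n$, for which all but a proportion $Ce^{-c\ep^2 n}$ of the products have norm at least $e^{c\ep^2 n}$. We prove that the order $\ep^2 n$ of this exponent cannot be improved in any dimension, and that the inequality for a typical product breaks down at $\ep \asymp n^{-1/2}$. For the worst product and large $n$, it breaks down at $\ep \asymp n^{-3/2}$. The positive results are uniform in the dimension and need no hypothesis on the commutator.
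\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction.}
Let $\W_{m,n}$ be the set of words with $m$ letters $A$ and $n$ letters $B$, where $m,n\geq 1$. We substitute real symmetric positive definite matrices for the letters and consider the rearrangement inequality
\begin{equation}\label{main}
\|W(A,B)\| \leq \|A^mB^n\|, \qquad W \in \W_{m,n},
\end{equation}
where $\|\cdot\|$ is the spectral norm. It is false in general, but there is reason to expect it close to the identity. How close is close enough, and does the answer change if we ask for \eqref{main} only for most words?

For $0<\ep\leq 1/2$, we call a pair of real symmetric matrices of the same size \emph{$\ep$-close} if
$$ \|A-\Id\|\leq \ep \qquad \mbox{and} \qquad \|B-\Id\|\leq \ep .$$
When $m=n$, a word in such a pair is guaranteed to stay near the identity as long as $\ep n$ is small, so $\ep\asymp 1/n$ might seem to be the critical scale. We will see that the first failures occur much earlier, while a typical word fails only much later.

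\subsection{Known results.}
The following results are the closest to ours.

\begin{itemize}
\item \textbf{Cordes inequality} (Cordes \cite{cordes}, 1987). For positive definite $A,B$ and $0\leq s\leq 1$,
$$\|A^sB^s\|\leq \|AB\|^s.$$

\item \textbf{Drury's characterization} (Drury \cite{drury}, 2009) identifies the words for which \eqref{main} holds for all pairs in all dimensions. The other words, such as $AABABB$, have $3\times 3$ counterexamples.

\item \textbf{Dimension two and small perturbations} (Alaifari, Cheng, Pierce \& Steinerberger \cite{acps}, 2020). Inequality \eqref{main} holds for every word in $2\times 2$ matrices. It also holds for the pair $\Id+\ep A_0$, $\Id+\ep B_0$ if $A_0,B_0$ are positive semidefinite, $A_0B_0-B_0A_0$ is invertible and $\ep<\ep_0(A_0,B_0,m,n)$. The size of $\ep_0$ is not estimated, and the need for the commutator hypothesis is left open. That hypothesis excludes all odd dimensions, since the commutator is antisymmetric.

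\item \textbf{Cha's example} (Cha \cite{cha}, 2026; see also Dinh \cite{dinh}). For a family of singular positive semidefinite $3\times 3$ matrices, the average of $\tr W(A,B)$ over $\W_{5,5}$ exceeds $\tr(A^5B^5)$ by an arbitrarily large factor.
\end{itemize}

Carlen and Lieb \cite[Theorem 2.8]{cl} give a perturbative result for traces of products of four powers, again with a radius depending on the direction. Anshelevich and Pritchett \cite{ap} treat words as random walks, as we will, and show that most words in $e^{A_0/n}$ and $e^{B_0/n}$ with $n$ copies of each are close to $e^{A_0+B_0}$. The conjecture of Recht and R\'e \cite{rr}, which motivated \cite{acps}, was disproved by Lai and Lim \cite{ll}. Peng \cite{peng} proved it for full-length products of $n$ matrices within distance of order $n^{-2}$ of the identity.

\subsection{Statement of results.}
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and the constants implied by $\lesssim$, $\asymp$ and $\mathcal{O}$ are absolute. In particular, none of them depends on the dimension. Our first result says that every neighborhood of the identity contains a single pair that violates \eqref{main} for almost all long words.

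\begin{theorem}[Failure for Almost Every Word]\label{thm1}
For every $0<\ep\leq 1/2$ there is an $\ep$-close pair of $3\times 3$ matrices such that, for every $n\geq 1$,
$$ \|A^nB^n\|\leq 1 \qquad \mbox{and} \qquad \|W(A,B)\|\geq e^{c\ep^2 n}$$
for all $W\in\W_{n,n}$ outside a set of proportion at most $Ce^{-c\ep^2 n}$.
\end{theorem}

The pair is explicit and has nonnegative entries, and the proof bounds a diagonal entry of $W(A,B)$. Hence the average of $\tr W(A,B)$ grows exponentially while $\tr(A^nB^n)\leq 3$, so the phenomenon in \cite{cha} also occurs arbitrarily close to the identity. Our second result shows that, apart from constants, no example in any dimension makes a typical word fail sooner or by more.

\begin{theorem}[Matching Bounds for Typical Words]\label{thm2}
Let $n\geq 1$ and $0<\ep\leq 1/2$.
\begin{enumerate}
\item[(a)] Suppose $\ep\geq 1/n$. Outside a set of proportion at most $2e^{-c/(\ep^2 n)}$, every $W\in\W_{n,n}$ satisfies \eqref{main} for all $\ep$-close pairs of all sizes.
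\item[(b)] Outside a set of proportion at most $Ce^{-c\ep^2 n}$, every $W\in\W_{n,n}$ satisfies
$$\|W(A,B)\|\leq e^{C\ep^2 n}\|A^nB^n\|$$
for all $\ep$-close pairs of all sizes.
\end{enumerate}
\end{theorem}

Thus the proportion of words in $\W_{n,n}$ that satisfy \eqref{main} for all $\ep$-close pairs tends to $1$ if $\ep\sqrt n\to 0$ as $n\to\infty$, and tends to $0$ if $\ep\sqrt n\to\infty$. If no exceptional words are allowed, the threshold is smaller. We write $\kappa(M)=\|M\|\,\|M^{-1}\|$ and
$$ \rho(m,n)=\frac{1}{\max(m,n)\sqrt{\min(m,n)}}.$$

\begin{theorem}[The Threshold for All Words]\label{thm3}
Let $m,n\geq 1$.
\begin{enumerate}
\item[(a)] If $\ep\leq c\rho(m,n)$, then \eqref{main} holds for all $W\in\W_{m,n}$ and all $\ep$-close pairs of all sizes. More generally, it holds for all $W\in\W_{m,n}$ and all real symmetric positive definite $A,B$ with $\log\kappa(A^mB^n)\leq 6c/\sqrt{\min(m,n)}$.
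\item[(b)] If $\min(m,n)\geq C$, then there is a $C\rho(m,n)$-close pair of $3\times 3$ matrices with
$$\|A^{m-1}BAB^{n-1}\|>\|A^mB^n\|.$$
\end{enumerate}
\end{theorem}

Part (a) removes the commutator hypothesis from \cite[Theorem 2]{acps} and allows $\ep_0=c\rho(m,n)$ whenever $\|A_0\|,\|B_0\|\leq 1$. Part (b) shows that this uniform radius has the right order for large $m$ and $n$.

The dimension of our examples is minimal by \cite[Theorem 1]{acps}. They extend to every larger dimension, since appending diagonal entries $1-\ep$ to both matrices changes neither side of \eqref{main}. Restoring the commutator hypothesis would not move either threshold: in even dimensions the pairs satisfying it are dense, and finitely many strict inequalities survive a small perturbation.

We have not tried to optimize the constants. It would be interesting to know whether the largest $\ep$ that works for all of $\W_{n,n}$ is asymptotic to a multiple of $n^{-3/2}$, and whether that multiple depends on the dimension.

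\section{Proof of Theorem 1}

For a word $V$, let $\Delta(V)$ be the number of letters $A$ minus the number of letters $B$. The \emph{walk} of $V$ is the sequence $S_k$ of values of $\Delta$ on the prefixes of length $k$. We also write $V$ for the matrix $V(A,B)$. The following observation lets us work with independent letters. If $W$ is uniform in $\W_{n,n}$, then its first half (and likewise its second half) equals any prescribed word with probability at most
\begin{equation}\label{density}
\binom{n}{\lfloor n/2\rfloor}\Big/\binom{2n}{n}\leq \frac{2^n}{\sqrt n}\cdot\frac{2\sqrt n}{4^n}=2\cdot 2^{-n}.
\end{equation}
So an event concerning one half is at most twice as likely as it is for independent fair letters.

The example has one coordinate that grows under $A$, one that grows under $B$, and a third that joins them weakly. Its zero pattern is that of Cha's matrices \cite{cha}. A random word gains by passing between the first two at suitable moments, a mechanism familiar from the random $2\times 2$ products of Derrida and Hilhorst \cite{dh}.

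Let $\eta=\ep/3$ and $T=\lceil R/\eta^2\rceil$, where $R\geq 1$ is a large absolute constant to be chosen. Put $\gamma=\sqrt{\eta/T}$ and
$$
A=e^{-\eta}\begin{pmatrix} e^{2\eta}&0&0\\ 0&1-\eta&\gamma\\ 0&\gamma&1-1/T\end{pmatrix},\qquad
B=e^{-\eta}\begin{pmatrix} 1-1/T&\gamma&0\\ \gamma&1-\eta&0\\ 0&0&e^{2\eta}\end{pmatrix}.
$$
The displayed $2\times2$ blocks have eigenvalues $1$ and $1-\eta-1/T\geq 1-2\eta$. Hence both spectra lie in $[1-3\eta,1+3\eta]$, and the pair is $\ep$-close. Moreover, with $\lambda=e^{2n\eta}$,
$$ A^{2n}\leq \diag(\lambda,\lambda^{-1},\lambda^{-1})\leq \diag(\lambda,\lambda,\lambda^{-1})\leq B^{-2n},$$
which gives $\|A^nB^n\|\leq 1$.

Define $g(V)=\log V_{11}-\eta\Delta(V)$. All entries are nonnegative, so for words $V,V'$,
\begin{equation}\label{super}
g(VV')\geq g(V)+g(V') \qquad \mbox{and} \qquad g(V)\geq |V|\log(1-1/T)\geq -2|V|/T,
\end{equation}
where $|V|$ is the length. For $W\in\W_{n,n}$ we have $\log\|W\|\geq g(W)$. We will find many subwords on which $g$ is large.

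Let $V$ have length $T$, and let $M$ be the number of pairs of positions $i<j\leq i+1/\eta$. Then $M\geq \lfloor 1/\eta\rfloor (T-\lfloor 1/\eta\rfloor)\geq T/(4\eta)$. Call $V$ a \emph{switch} if $\max_k|S_k|\leq 4\sqrt T$ and at least $M/8$ of these pairs have $B$ at $i$ and $A$ at $j$. For independent fair letters, the number of such pairs is at most $M$ and has mean $M/4$, so it is at least $M/8$ with probability at least $1/7$. By Kolmogorov's maximal inequality, $V$ is a switch with probability at least $1/7-1/16>0$.

Expand $V_{13}$ as a sum over paths of indices. Each of the pairs just counted gives a different path: stay at $1$, move to $2$ at position $i$, move to $3$ at position $j$, and stay there. For a switch, this path has weight at least
$$ (1-1/T)^T\, e^{\eta S_{i-1}}\cdot \gamma^2e^{-\eta(j-i+1)}(1-\eta)^{j-i-1}\cdot e^{-\eta(S_T-S_j)}\gtrsim \frac{\eta}{T}\,e^{-12\eta\sqrt T}.$$
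Summing over the pairs gives $V_{13}\gtrsim e^{-12\eta\sqrt T}$. Interchanging $A$ and $B$ interchanges the indices $1$ and $3$, so the resulting \emph{mirrored switch} satisfies the same bound for its $(3,1)$ entry.

Call a word $V=V'V''V'''$, with three parts of length $T$, \emph{good} if $V'$ is a switch, $\Delta(V'')\leq -17\sqrt T$, and $V'''$ is a mirrored switch. Since $T\geq R$, the central limit theorem gives an absolute constant $p>0$ such that, for all sufficiently large $R$, independent fair letters form a good word with probability at least $p$. A good word satisfies
$$ V_{11}\geq V'_{13}V''_{33}V'''_{31}\gtrsim e^{-24\eta\sqrt T-\eta\Delta(V'')} \qquad\mbox{and}\qquad \Delta(V)\leq 8\sqrt T+\Delta(V'').$$
Consequently, with $C$ independent of $R$,
\begin{equation}\label{gain}
g(V)\geq -C-32\eta\sqrt T-2\eta\Delta(V'')\geq 2\sqrt R-C.
\end{equation}

Suppose $n\geq 3T$. The first half of $W$ contains $b=\lfloor n/(3T)\rfloor\geq n/(6T)$ disjoint blocks of length $3T$. By Hoeffding's inequality and \eqref{density}, at least $pb/2$ of them are good, except for a proportion $2e^{-p^2b/2}$ of all $W$. In that case \eqref{super} and \eqref{gain} give
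$$ \log\|W\|\geq g(W)\geq \frac nT\left(\frac{p(2\sqrt R-C)}{12}-4\right)\geq \frac nT,$$
once $R$ is fixed large enough. As $n/T\asymp \ep^2n$, this is the assertion. If $n<3T$, then $\ep^2n\lesssim 1$, and enlarging the constant $C$ in the theorem makes the exceptional proportion at least $1$. This proves Theorem 1.

\section{Proof of Theorem 2}

We set up the argument for general $m,n$, since Theorem 3 will use it too. Let $A,B$ be positive definite. Multiplying $B$ by a scalar, we may assume $\|A^mB^n\|=1$. Put
\begin{equation}\label{XZ}
X=m\log A,\qquad Z=-n\log B,\qquad K(y)=e^{yX}(Z-X)e^{-yX}.
\end{equation}
Read a word from left to right, producing each letter continuously: $A$ as $e^{sX}$ with $0\leq s\leq 1/m$, and $B$ as $e^{-sZ}$ with $0\leq s\leq 1/n$. At any moment, let $t$ be the total exponent of $e^{-Z}$ used so far, and let the \emph{height} $h$ be the total exponent of $e^X$ minus $t$. Write the partial product as $Ue^{hX}$. The matrix $U$ is constant while an $A$ is read, so it is a continuous function of $t$, and while a $B$ is read,
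\begin{equation}\label{ode}
\frac{dU}{dt}=-UK(h),\qquad U(0)=\Id.
\end{equation}

We call a real matrix $N$ \emph{accretive} if $\ip{Nv}{v}\geq0$ for all real $v$. If $G'=-GN(t)$ with $N(t)$ accretive and $G(0)=\Id$, then $(GG^T)'=-G(N+N^T)G^T\leq 0$, and so $\|G(t)\|\leq 1$. Our task is therefore to find the heights at which $K(h)$ is accretive. We will do so by studying $e^{zZ}e^{-zX}v$ on the strip $|\re z|\leq 1$, where the normalization gives information on the boundary.

\subsection{Two Lemmata}
The first lemma controls a function in the strip by the difference of its boundary values. Let $f(z)=\sum_k e^{x_kz}v_k$ be a finite sum with $x_k\in\mathbb R$ and $v_k\in\mathbb C^N$. Denote its even and odd parts by $f_e$ and $f_o$, and set
$$ j(\xi)=\frac{f(1+i\xi)-f(-1+i\xi)}2,\qquad \mu(\xi)=\frac{f(1+i\xi)+f(-1+i\xi)}2 .$$
For $|y|<1$ define $D_y(\xi)=\cosh\pi\xi+\cos\pi y$ and
$$ p_y(\xi)=\frac{\sin\pi y}{2D_y},\qquad k_y(\xi)=\frac{\pi/2}{1+\cosh\pi(\xi+iy)}=\frac\pi2\cdot\frac{1+\cosh\pi\xi\cos\pi y-i\sinh\pi\xi\sin\pi y}{D_y^2}.$$
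Note that $|k_y|=\pi/(2D_y)$. Integrals without limits are over $\xi\in\mathbb R$. We use the classical Fourier transforms
$$\int p_y\,e^{i\xi x}=\frac{\sinh yx}{\sinh x},\qquad \int k_y\,e^{i\xi x}=\frac{xe^{yx}}{\sinh x};$$
see \cite{bp} for the use of such formulas in norm inequalities. Applied term by term, they give
\begin{equation}\label{rep}
f_o(y)=\int p_y\,j,\qquad f'(y)=\int k_y\,j,\qquad f_o'(y)=\int(\re k_y)\,j,\qquad f_e'(y)=i\int(\im k_y)\,j.
\end{equation}

\begin{lemma}\label{lem1}
Let $0\leq h\leq H<1$, $a=1-h$, $\sigma=1-H$ and $q=p_H/\sigma+\re k_h$. Then
\begin{equation}\label{weight}
q\asymp \frac{a^2\cosh\pi\xi}{D_HD_h}.
\end{equation}
Put $J=(\int q\|j\|^2)^{1/2}$. For $h\leq y\leq H$ and $b=1-y$ we have
\begin{equation}\label{point}
\|f'(\pm y)\|\lesssim \frac{J}{\sqrt{ab}},\qquad \|f_o(y)\|\lesssim \sqrt{\frac ba}\,J,\qquad \|f_e'(y)\|\lesssim\frac{J}{\sqrt b}.
\end{equation}
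Moreover,
\begin{equation}\label{mean}
\int q\,\|\mu-f_e(H)\|^2\lesssim \frac{J^2}{a}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=\pi\sigma$ and $\beta=\pi a$, so that $0<\alpha\leq\beta\leq\pi$ and $D_h-D_H=\cos\alpha-\cos\beta$. Using $1-\cosh\pi\xi\cos\beta=\sin^2\beta-D_h\cos\beta$, we find
$$ \frac2\pi\, q=\left(\frac{\sin\alpha}{\alpha}-\cos\beta\right)\frac1{D_h}+\frac{\sin\alpha}{\alpha}\cdot\frac{\cos\alpha-\cos\beta}{D_HD_h}+\frac{\sin^2\beta}{D_h^2}.$$
The bracket lies between $\beta^{-1}\sin\beta-\cos\beta$ and $1-\cos\beta$, so it is comparable to $a^2$. All three terms are nonnegative, and the upper bound in \eqref{weight} follows from $D_H\leq D_h\leq 2\cosh\pi\xi$.

If $\alpha\geq\pi/3$, then $D_H\geq\frac12\cosh\pi\xi$ and the first term gives the lower bound. Let $\alpha<\pi/3$. Since $\cosh\pi\xi\leq D_H+1$, it is enough to show that one of the other two terms is $\gtrsim a^2/(D_HD_h)$. The second term has this property if $\cos\alpha-\cos\beta\geq(1-\cos\beta)/2$. Otherwise $D_h<2D_H$ and $1-\cos\beta<2(1-\cos\alpha)<1$. Then $\beta<\pi/2$, so $\sin\beta\gtrsim a$ and the third term has it. This proves \eqref{weight}.

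For \eqref{point}, note that $b\leq a$, $D_H\leq D_y$, and
\begin{equation}\label{Dsize}
D_y\asymp \frac{\xi^2+b^2}{\xi^2+1}\cosh\pi\xi .
\end{equation}
Hence
$$ \int\frac1{qD_y^2}\lesssim\frac1{a^2}\int\frac{1}{\cosh\pi\xi}\cdot\frac{\xi^2+a^2}{\xi^2+b^2}\lesssim\frac1{a^2}+\frac1b\lesssim\frac1{ab}.$$
Since $|k_{\pm y}|\lesssim 1/D_y$ and $p_y\lesssim b/D_y$, the first two bounds follow from \eqref{rep} and Cauchy--Schwarz. The third follows in the same way from
$$ \int\frac{(\im k_y)^2}{q}\lesssim\frac{b^2}{a^2}\left(1+\int_{-1}^1\frac{\xi^2(\xi^2+a^2)}{(\xi^2+b^2)^3}\,d\xi\right)\leq 1+\int\frac{\xi^2}{(\xi^2+b^2)^2}\lesssim\frac1b,$$
where we used $(\xi^2+a^2)/(\xi^2+b^2)\leq a^2/b^2$.

To prove \eqref{mean}, consider
$$ F(z)=\frac{f(z)-f(H)}{\sin(\pi(z-H)/2)},\qquad F_\pm(\xi)=F(\pm1+i\xi).$$
The function $F$ is holomorphic near the closed strip and decays exponentially in it. At $z=\pm1+i\xi$ its denominator is $\pm d(\xi)$, where $d(\xi)=\cos(\pi(i\xi-H)/2)$ and $|d|^2=D_H/2$. Thus $u:=F_++F_-=2j/d$. Write $\widehat u(x)=\int u\,e^{-i\xi x}$. Cauchy's theorem, applied to $F(z)e^{-zx}$, gives $\widehat{F_-}=e^{-2x}\widehat{F_+}$. Therefore $F_+=\mathcal Tu$, where $\mathcal T$ is the Fourier multiplier with symbol $\chi(x)=(1+e^{-2x})^{-1}$. In particular $\|F_+\|_{L^2}\leq\|u\|_{L^2}$.

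We need a weighted version of this bound. Put $\varphi=u/(\xi+ia)$ and $r=(\xi+ia)\mathcal T\varphi-\mathcal Tu$. Then $\widehat r=i\chi'\widehat\varphi$, and $\chi'\in L^2$ gives $\|r\|_{L^\infty}\lesssim\|\varphi\|_{L^2}$. Hence
$$ \left\|\frac{F_+}{\xi+ia}\right\|_{L^2}\leq\|\mathcal T\varphi\|_{L^2}+\sqrt{\pi/a}\,\|r\|_{L^\infty}\lesssim\frac1{\sqrt a}\left\|\frac{u}{\xi+ia}\right\|_{L^2}.$$
By \eqref{weight} and \eqref{Dsize}, $q|d|^2\asymp a^2(1+(\xi^2+a^2)^{-1})$. The two bounds on $F_+$ therefore yield
$$ \int q\,\|f(1+i\xi)-f(H)\|^2=\int q|d|^2\|F_+\|^2\lesssim\frac1a\int q|d|^2\|u\|^2=\frac{4J^2}{a}.$$
Since $q$ is even, applying this to $f(-z)$ gives the same bound for $f(-1+i\xi)-f(-H)$. The average of these two differences is $\mu-f_e(H)$, which proves \eqref{mean}.
\end{proof}

For $\delta>0$, call a pair $(X,Z)$ of real symmetric matrices \emph{$\delta$-admissible} if the singular values of $e^Ze^{-X}$ lie in $[1,e^\delta]$. The pair in \eqref{XZ} has $e^Ze^{-X}=(A^mB^n)^{-1}$, so it is $\delta$-admissible whenever $\delta\geq\log\kappa(A^mB^n)$. The Cordes inequality, applied to $e^Ze^{-X}$ and to its inverse, shows that $(yX,yZ)$ is then $y\delta$-admissible for $0<y\leq1$. For $0\leq y\leq 1$ we thus have polar decompositions
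\begin{equation}\label{polar}
e^{yZ}e^{-yX}=O_ye^{\Gamma_y},\qquad e^{-yZ}e^{yX}=O_ye^{-\Gamma_y},\qquad 0\leq\Gamma_y\leq\delta\,\Id,
\end{equation}
with $O_y$ orthogonal. The second identity is the inverse transpose of the first.

The second lemma contains the accretivity statements. Part (i) is for Theorem 2 and part (ii) is for Theorem 3.

\begin{lemma}\label{lem2}
There is an absolute constant $c_0\in(0,1)$ such that the following holds for every $\delta$-admissible pair $(X,Z)$, with $K(y)=e^{yX}(Z-X)e^{-yX}$.
\begin{enumerate}
\item[(i)] If $\delta\leq c_0$ and $|h|\leq1/3$, then $K(h)$ is accretive.
\item[(ii)] If $|h|\leq H<1$, $\delta\leq c_0\sqrt{1-|h|}$ and $0\leq\theta\leq1$, then
$$ \frac{\Gamma_H}{1-H}+e^{\theta\Gamma_H}K(h)e^{-\theta\Gamma_H}\qquad\mbox{is accretive.}$$
\end{enumerate}
\end{lemma}

\begin{proof}
We take $h\geq0$ and treat $K(h)$ and $K(-h)=K(h)^T$ together. Fix a real vector $v$ and apply Lemma \ref{lem1} to $f(z)=e^{zZ}e^{-zX}v$. By \eqref{polar},
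$$ j(\xi)=e^{i\xi Z}O_1\sinh(\Gamma_1)e^{-i\xi X}v,\qquad \mu(\xi)=e^{i\xi Z}O_1\cosh(\Gamma_1)e^{-i\xi X}v.$$
As $0\leq\tanh x\leq\delta$ on $[0,\delta]$, it follows that
\begin{equation}\label{coercive}
\ip{j(\xi)}{\mu(\xi)}\geq\delta^{-1}\|j(\xi)\|^2.
\end{equation}
Next, $f'(y)=e^{yZ}e^{-yX}K(y)v$, so \eqref{polar} gives
\begin{equation}\label{Kv}
K(\pm h)v=e^{\mp\Gamma_h}O_h^Tf'(\pm h).
\end{equation}
Hence $\ip{K(h)v}{v}=\ip{f'(h)}{f(-h)}=\ip{f'(-h)}{f(h)}$. Averaging these two expressions gives
\begin{equation}\label{wronski}
\ip{K(h)v}{v}=\ip{f_o'(h)}{f_e(h)}-\ip{f_e'(h)}{f_o(h)}.
\end{equation}

For (i), take $H=h\leq1/3$. Then $a\asymp1$ and $\re k_h\asymp1/\cosh\pi\xi\asymp q$. By \eqref{rep}, \eqref{coercive} and Lemma \ref{lem1},
\begin{align*}
\ip{K(h)v}{v}&=\int(\re k_h)\ip{j}{\mu}-\int(\re k_h)\ip{j}{\mu-f_e(h)}-\ip{f_e'(h)}{f_o(h)}\\
&\geq(c/\delta-C)J^2.
\end{align*}
This is nonnegative if $c_0$ is small.

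For (ii), note that $\delta\leq\sqrt a$, so $\delta/a\leq1/\sqrt a$. By \eqref{rep} we have $f_o(H)/\sigma+f_o'(h)=\int q\,j$. Together with \eqref{wronski}, this gives the identity
\begin{align*}
\frac{\ip{f_o(H)}{f_e(H)}}{\sigma}+\ip{K(h)v}{v}&=\int q\ip{j}{\mu}-\int q\ip{j}{\mu-f_e(H)}\\
&\qquad-\ip{f_o'(h)}{f_e(H)-f_e(h)}-\ip{f_e'(h)}{f_o(h)}.
\end{align*}
The first term on the right is at least $J^2/\delta$, and the second is $\mathcal O(J^2/\sqrt a)$ by \eqref{mean}. The last two are also $\mathcal O(J^2/\sqrt a)$, because \eqref{point} gives $\|f_e'(h)\|\lesssim J/\sqrt a$, $\|f_o(h)\|\lesssim J$, $\|f_o'(h)\|\lesssim J/a$ and
$$\|f_e(H)-f_e(h)\|\lesssim J\int_\sigma^a b^{-1/2}\,db\lesssim\sqrt a\,J.$$
Write $\Gamma=\Gamma_H$. Then $f_o(H)=O_H\sinh(\Gamma)v$ and $f_e(H)=O_H\cosh(\Gamma)v$. For $x\geq0$ we have $\sinh x\cosh x-x\leq x\sinh^2x$, which is equivalent to $\tanh x\leq x$. Thus
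$$ \ip{f_o(H)}{f_e(H)}-\ip{\Gamma v}{v}\leq\delta\|f_o(H)\|^2\lesssim\frac{\delta\sigma}{a}J^2,$$
and we have shown that
\begin{equation}\label{almost}
\frac{\ip{\Gamma v}{v}}\sigma+\ip{K(h)v}{v}\geq\left(\frac1\delta-\frac C{\sqrt a}\right)J^2.
\end{equation}

It remains to insert the conjugation. Let $N$ be $K(h)$ or $K(-h)$. From \eqref{Kv} and \eqref{point},
$$ \|Nv\|+\|N^Tv\|\lesssim\frac Ja,\qquad \|(N-N^T)v\|\leq2\|f_e'(h)\|+\frac{C\delta J}{a}\lesssim\frac J{\sqrt a}.$$
Also $\|j(\xi)\|\lesssim\delta\|v\|$ and $\int|k_{\pm h}|\lesssim1/a$. Since $v$ was arbitrary, \eqref{rep} and \eqref{Kv} give $\|N\|\lesssim\delta/a$. Now write $e^{\pm\theta\Gamma}v=v\pm s+r$, where $s=\sinh(\theta\Gamma)v$ and $r=(\cosh(\theta\Gamma)-\Id)v$. Then $\|s\|\leq\|f_o(H)\|\lesssim J$ and $\|r\|\leq\delta\|s\|$, so
\begin{align*}
\ip{Ne^{-\theta\Gamma}v}{e^{\theta\Gamma}v}-\ip{Nv}{v}&=\ip{(N-N^T)v}{s}+\ip{(N+N^T)v}{r}+\ip{N(r-s)}{r+s}\\
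&=\mathcal O(J^2/\sqrt a).
\end{align*}
By \eqref{almost}, the quadratic form in (ii) is at least $(1/\delta-C/\sqrt a)J^2$. This is nonnegative if $c_0$ is small.
\end{proof}

\subsection{Conclusion of the proof of Theorem 2}
An $\ep$-close pair has $\kappa(A),\kappa(B)\leq(1+\ep)/(1-\ep)\leq e^{3\ep}$, and so
\begin{equation}\label{cond}
\log\kappa(A^mB^n)\leq3\ep(m+n).
\end{equation}
Let $m=n$ and $\ep\geq1/n$, and rescale $B$ as before. Then $(X,Z)$ is $6\ep n$-admissible, so $(\tau X,\tau Z)$ is $c_0$-admissible for $\tau=c_0/(6\ep n)\leq1$. Lemma \ref{lem2}(i), applied to the latter pair, says that $K(h)$ is accretive for $|h|\leq\tau/3$. Set $\ell_0=n\tau/3=c_0/(18\ep)$. By \eqref{ode}, every word $V$ whose walk stays in $[-\ell_0,\ell_0]$ satisfies
\begin{equation}\label{piece}
V=UA^{\Delta(V)}\qquad\mbox{with}\qquad\|U\|\leq1.
\end{equation}
The condition on $V$ does not involve the matrices.

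In particular, \eqref{main} holds for $W\in\W_{n,n}$ unless its walk reaches $\pm k$, where $k=\lceil\ell_0\rceil\leq n$. By the reflection principle, the proportion of such words is at most
$$ 2\binom{2n}{n+k}\Big/\binom{2n}{n}=2\prod_{i=1}^k\left(1-\frac k{n+i}\right)\leq2e^{-k^2/(2n)}.$$
This proves (a).

In (b) we may assume $\ep^2n\geq1$, since otherwise the exceptional proportion can be taken to be $1$. In particular $\ep\geq1/n$. If $\ell_0<1$, then $\ep\gtrsim1$ and the trivial bound $\|W\|\leq\kappa(A)^n\kappa(B)^n\|A^nB^n\|$ suffices. Otherwise let $\ell=\lfloor\ell_0\rfloor\asymp1/\ep$. Cut $W$ in the middle, and cut each half whenever its walk has moved by $\ell$ since the previous cut or the start of that half. By \eqref{piece}, every piece has norm at most $e^{2\ep\ell}\leq e$.

Let $\nu$ be the number of cuts made in one half. For independent fair letters, the times between cuts are independent copies of the exit time $\zeta$ of simple random walk from $(-\ell,\ell)$. Stopping the martingale $\cosh(S_k/\ell)\cosh(1/\ell)^{-k}$ gives $\mathbb E\cosh(1/\ell)^{-\zeta}=1/\cosh1$. By Markov's inequality and \eqref{density}, a uniform $W\in\W_{n,n}$ therefore satisfies
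$$ \mathbb P(\nu\geq k)\leq2\cosh(1/\ell)^n(\cosh1)^{-k}\leq2e^{n/(2\ell^2)-k/3}.$$
Take $k=\lceil3n/\ell^2\rceil$. Outside a proportion $4e^{-n/(2\ell^2)}$ of the words, there are at most $2k\lesssim\ep^2n$ pieces in total, and hence $\|W\|\leq e^{C\ep^2n}$. This proves (b).

\section{Proof of Theorem 3}

\subsection{The inequality for all words}
A general word may reach heights at which Lemma \ref{lem2}(i) does not apply. We split it at its highest point, extract a contraction there, and share that contraction between the two parts.

By \eqref{cond}, it is enough to prove the second assertion of (a). Normalize as in \eqref{XZ} and suppose that $(X,Z)$ is $\delta$-admissible with
$$\delta=\frac{c_0}{\sqrt{2\min(m,n)}}.$$
Let $H>0$ be the maximum of $|h|$ along $W$. Reversing $W$ transposes the matrix and changes the signs of the heights, so we may assume $W=W_1W_2$ with $W_1$ ending at height $H$. Suppose $W_1$ contains $nt_1$ letters $B$ and $W_2$ contains $mt_2$ letters $A$. Then $t_1+t_2=1-H=:\sigma$. If $\sigma=0$, then $W=A^mB^n$. So let $\sigma>0$ and put $\theta_i=t_i/\sigma$, so that $\theta_1+\theta_2=1$.

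We claim that $1-|h|\geq1/(2\min(m,n))$ whenever a letter $B$ of $W_1$ is being read. In that situation $t_1\geq1/n$, so $h\leq H\leq1-1/n$. By maximality $W_1$ ends with an $A$, which has not yet been read, so also $h\leq1-1/m$. This settles the case $h\geq0$. If $h<0$, then $|h|\leq t_1\leq1-H$ and $|h|\leq H$, so $|h|\leq1/2$. The claim follows, and Lemma \ref{lem2}(ii) applies at all these heights.

Let $U$ be as in \eqref{ode}, write $\Gamma=\Gamma_H$, and put $G(t)=U(t)e^{-t\Gamma/\sigma}$ for $0\leq t\leq t_1$. Then
$$ G'=-G\left(\frac\Gamma\sigma+e^{t\Gamma/\sigma}K(h)e^{-t\Gamma/\sigma}\right),$$
so $\|G(t_1)\|\leq1$. The matrix $M=e^{HX}e^{-HZ}$ satisfies $MM^T=e^{-2\Gamma}$ by \eqref{polar}. We have shown that
$$ W_1=U_1e^{HX}\qquad\mbox{with}\qquad\|U_1(MM^T)^{\theta_1/2}\|\leq1.$$

Now apply the same argument to $W^T=W_2^TW_1^T$ with the roles of $(A,m)$ and $(B,n)$ interchanged. This replaces $(X,Z)$ by the $\delta$-admissible pair $(-Z,-X)$, and $M$ by $M^T$. The heights are those of $W$ in reverse order, and the prefix $W_2^T$ ends at height $H$. We obtain
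$$ W_2^T=U_2e^{-HZ}\qquad\mbox{with}\qquad\|U_2(M^TM)^{\theta_2/2}\|\leq1.$$
Since $\theta_1+\theta_2=1$, the singular value decomposition gives $M=(MM^T)^{\theta_1/2}\,O\,(M^TM)^{\theta_2/2}$ with $O$ orthogonal. Hence $W=U_1MU_2^T$ is a product of three contractions, and $\|W\|\leq1=\|A^mB^n\|$.

\subsection{Conclusion of the proof of Theorem 3}
It remains to construct the example in (b). After transposing and renaming the letters, we may assume $m\geq n$. Let $L=C_1/\sqrt n$ and $\eta=Ln/m\leq L$, where $C_1$ is a large absolute constant. The constants below do not depend on $C_1$, provided $L$ is smaller than a suitable absolute constant. This will hold for large $n$. Set
$$ E=\begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad F=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\qquad Q=\Id+\eta F,\qquad P=Q-LE,$$
and define
$$ A=P^{1/(2m)},\qquad B=Q^{-1/(2n)}.$$
Both matrices are within $\mathcal O(L/m)=\mathcal O(C_1\rho(m,n))$ of the identity, and $P\leq Q$ gives $\|A^mB^n\|\leq1$. Put $X=\frac12\log P$, $Z=\frac12\log Q$ and $K=Z-X$. Then
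$$ A^{m-1}BAB^{n-1}=e^XG(1/m,1/n)e^{-Z},\qquad\mbox{where}\quad G(s,t)=e^{-sX}e^{-tZ}e^{sX}e^{tZ}.$$
We test this matrix on $e^Zw$, with $w=(0,w_2,1)^T$ to be chosen. Since $Pw=Qw$, we have $\|e^Zw\|^2=w^TPw$. It therefore suffices to show that the entire function
$$ \Phi(s,t)=w^T\left(G(s,t)^TPG(s,t)-P\right)w$$
is positive at $(1/m,1/n)$. It vanishes when $s=0$ or $t=0$, so $\Psi=\Phi/(st)$ is entire too. We will prove that
\begin{equation}\label{Psi}
\Psi(0,0)\gtrsim L^3\eta^4,\qquad\qquad|\Psi(s,t)|\lesssim L\eta^4\quad\mbox{for complex }|s|,|t|\leq1.
\end{equation}

A product of copies of $E$ and $F$ needs at least one $F$ to have a nonzero $(1,2)$ entry, and at least two to have a nonzero $(1,3)$ entry. Every term in the logarithmic series for $K$ contains an $E$. Since $\eta\leq L$, the series give, each up to a factor $1+\mathcal O(L)$,
$$ (X+Z)_{12}=\eta,\qquad(X+Z)_{13}=-\frac{\eta^2}2,\qquad K_{12}=-\frac{L\eta}4,\qquad K_{13}=\frac{L\eta^2}6.$$
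Choose $w_2$ so that the first coordinate of $(X+Z)w$ vanishes. Then $w_2=\frac\eta2(1+\mathcal O(L))$, and
$$ \omega:=(Kw)_1=\frac{L\eta^2}{24}(1+\mathcal O(L)),\qquad(Zw)_1=\frac\omega2,\qquad(Xw)_1=-\frac\omega2.$$
The coefficient of $st$ in $G$ is $XZ-ZX$. Using $PX=XP$, $QZ=ZQ$ and $Pw=Qw$, we get
$$ \Psi(0,0)=2w^TP(XZ-ZX)w=2(Xw)^T(P-Q)(Zw)=\frac{L\omega^2}2.$$
This is the first half of \eqref{Psi}.

For the second half, let $\Lambda=\diag(1,10\eta,100\eta^2)$. The matrix $\Lambda^{-1}(\eta F)\Lambda$ has entries $1/10$ just below the diagonal and $10\eta^2$ just above it, and $\Lambda^{-1}E\Lambda=\Lambda^{-1}E\Lambda^{-1}=E$. For small $L$, both $\Lambda^{-1}(P-\Id)\Lambda$ and $\Lambda^{-1}(Q-\Id)\Lambda$ thus have norm at most $1/2$. Hence $\Lambda^{-1}X\Lambda$ and $\Lambda^{-1}Z\Lambda$ are bounded, as are their transposes $\Lambda X\Lambda^{-1}$ and $\Lambda Z\Lambda^{-1}$.

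Write $\|N\|_*=\|\Lambda^{-1}N\Lambda^{-1}\|$. By the preceding bounds, multiplying $N$ on either side by $e^{zX}$ or $e^{zZ}$, with $|z|\leq2$, increases $\|N\|_*$ by at most a constant factor. Inserting
$$(Q-\Id)^k-(P-\Id)^k=\sum_{i=0}^{k-1}(Q-\Id)^i\,LE\,(P-\Id)^{k-1-i}$$
into the logarithmic series gives $\|K\|_*\lesssim L$. Duhamel's formula
$$e^{tZ}-e^{tX}=t\int_0^1e^{utZ}Ke^{(1-u)tX}\,du$$
then gives $\|e^{tZ}-e^{tX}\|_*\lesssim L$ for $|t|\leq1$. Replacing both occurrences of $Z$ by $X$ turns $G$ into the identity, so $\|G-\Id\|_*\lesssim L$ and $\|G^TPG-P\|_*\lesssim L$ for $|s|,|t|\leq1$. Finally $\|\Lambda w\|\lesssim\eta^2$, and therefore $|\Phi|\lesssim L\eta^4$ on this bidisc. The maximum principle in each variable gives the same bound for $\Psi$, which proves \eqref{Psi}.

By \eqref{Psi} and Cauchy's estimates,
$$ \Psi(1/m,1/n)\geq L\eta^4\left(cL^2-\frac Cn\right)=\frac{L\eta^4}{n}\left(cC_1^2-C\right).$$
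We fix $C_1$ so that this is positive, and then require $n$ to be so large that $L$ is as small as we assumed. This proves (b), and with it Theorem 3.

\begin{thebibliography}{99}

\bibitem{acps} R. Alaifari, X. Cheng, L. B. Pierce and S. Steinerberger, On matrix rearrangement inequalities, Proc. Amer. Math. Soc. 148 (2020), 1835--1848.

\bibitem{ap} M. Anshelevich and A. Pritchett, Product of exponentials concentrates around the exponential of the sum, arXiv:2207.00613.

\bibitem{bp} R. Bhatia and K. R. Parthasarathy, Positive definite functions and operator inequalities, Bull. London Math. Soc. 32 (2000), 214--228.

\bibitem{cl} E. A. Carlen and E. H. Lieb, A trace inequality of Ando, Hiai and Okubo and a monotonicity property of the Golden--Thompson inequality, arXiv:2203.06136.

\bibitem{cha} H. Cha, One-parameter counterexamples to the refined Bessis--Moussa--Villani conjecture, arXiv:2603.19927.

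\bibitem{cordes} H. O. Cordes, Spectral Theory of Linear Differential Operators and Comparison Algebras, London Math. Soc. Lecture Note Series 76, Cambridge University Press, 1987.

\bibitem{dh} B. Derrida and H. J. Hilhorst, Singular behaviour of certain infinite products of random $2\times2$ matrices, J. Phys. A 16 (1983), 2641--2654.

\bibitem{dinh} T. H. Dinh, On the failure of the upper bound in the refined BMV conjecture and a pinching correction, arXiv:2605.17782.

\bibitem{drury} S. W. Drury, Operator norms of words formed from positive-definite matrices, Electron. J. Linear Algebra 18 (2009), 13--20.

\bibitem{ll} Z. Lai and L.-H. Lim, Recht--R\'e noncommutative arithmetic-geometric mean conjecture is false, arXiv:2006.01510.

\bibitem{peng} B. Peng, A resolution of the SS--RS--GD inequalities, arXiv:2607.22620.

\bibitem{rr} B. Recht and C. R\'e, Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences, arXiv:1202.4184.

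\end{thebibliography}

\end{document}
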